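# Stability Bounds and the Bernoulli Property for Stationary α-mixing and ρ-mixing Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak dependence in a time series is usually expressed either by a mixing condition or by writing the series as a stationary function of i.i.d. noise. Sequences of the second kind are called Bernoulli. Every β-mixing sequence is Bernoulli, and some α-mixing sequences are not. A question attributed to Ornstein asks whether every ρ-mixing sequence is Bernoulli. A companion question asks which rates of α-mixing, if any, suffice.

This paper answers both. We prove that a stationary sequence whose α-mixing coefficients are exponentially small along a subsequence is Bernoulli. For every subexponential rate, we construct a finite-valued stationary sequence that is ρ-mixing at that rate and is not Bernoulli.

Both proofs use the approximation by independent blocks that underlies stability bounds for dependent samples. The first extends it to gaps much longer than the blocks. The second shows that a cascade of random walks on expanders violates the resulting stability bound.

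## 1 Introduction

Limit theorems and learning guarantees for dependent observations mostly rely on one of two hypotheses. The first is a mixing condition, which bounds the dependence between the past and the distant future. The second is a representation $X_t=F((\xi_{t+s})_{s\in\mathbb Z})$ in terms of i.i.d. variables $\xi_s$. By the work of Ornstein (1974), such a representation exists exactly when the process is isomorphic to a Bernoulli shift. The classical link between the two hypotheses is the theorem of Friedman and Ornstein (1970), by which β-mixing sequences are Bernoulli.

Much less is known under the other standard conditions. Triviality of the remote past is not sufficient (Ornstein and Shields, 1973; Kalikow, 1982). The survey of Bradley (2005), whose account we give from memory, reports an α-mixing counterexample of Smorodinsky. It also reports a positive result of Martin, which combines the rate $\alpha(m)=o(1/m)$ with an extra assumption on conditional entropies. The survey leaves open which rates of α-mixing suffice by themselves, and it records Ornstein's question of whether ρ-mixing suffices. To our knowledge, both problems have remained open. Dolgopyat, Kanigowski and Rodriguez Hertz (2024) proved that exponentially mixing volume-preserving diffeomorphisms are Bernoulli, but their argument uses the smooth structure.

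This paper solves both problems. We show that a bound $\alpha(m)\le r(m)$, with $r$ nonincreasing, forces the Bernoulli property if and only if
$$\liminf_{m\to\infty} r(m)^{1/m}<1,$$
and that the same criterion holds for a bound $\rho(m)\le r(m)$. In particular, Ornstein's question has a negative answer.

Our starting point is the method that Mohri and Rostamizadeh (2010) used to analyze stable learning algorithms, building on the independent blocks of Bernstein (1927) and Yu (1994). A stable function changes little when a few points are discarded. One can therefore cut a sample into blocks of unequal size, discard the short ones, treat the long ones as independent, and apply McDiarmid's inequality. Under exponential α-mixing, the gaps needed for independence are longer than the blocks and cannot be discarded. We show that they can be refilled with much smaller blocks, repeatedly, until little remains.

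The same method gives a stability bound that holds for every Bernoulli sequence. This bound is a form of a known property, called extremality or almost blowing-up (Marton and Shields, 1994; Shields, 1996). For related uses of concentration, see Austin (2018) and Chazottes, Gallo and Takahashi (2026). Our counterexamples are built to violate it. They are hierarchical, like earlier non-Bernoulli examples. Each level is a walk on a Ramanujan graph, observed through a random labeling in the manner of a random trellis code (Viterbi, 1967).

Section 2 gives the definitions and the basic lemmas on independent blocks. Section 3 proves that exponential α-mixing is sufficient and derives the stability bound. Section 4 constructs the counterexamples.

## 2 Preliminaries

We begin with the mixing coefficients, and then turn to Bernoulli sequences and stable functions.

### 2.1 Mixing Definitions

Throughout, $X=(X_t)_{t\in\mathbb Z}$ is a strictly stationary sequence with values in a standard Borel space. Intervals are sets of integers. We write $X_S=(X_t)_{t\in S}$ and $X_1^n=X_{[1,n]}$. The law of $V$ is denoted by $\mathcal L(V)$.

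**Definition 1** For $m\ge1$, the α-mixing and ρ-mixing coefficients of $X$ are
$$\alpha(m)=\sup_{E,E'}\big|\Pr[E\cap E']-\Pr[E]\Pr[E']\big|,\qquad \rho(m)=\sup_{U,V}|\mathrm{Corr}(U,V)|.$$
Here $E$ and $U\in L^2$ are determined by $X_{\le0}$, while $E'$ and $V\in L^2$ are determined by $X_{\ge m}$. The sequence is *α-mixing* or *ρ-mixing* if the corresponding coefficient tends to zero.

Both coefficients are nonincreasing, and $\alpha(m)\le\rho(m)$. For a finite-valued variable $V$ and a σ-algebra $\mathcal G$, put
$$\tau(V\mid\mathcal G)=\mathrm E\,\|\mathcal L(V\mid\mathcal G)-\mathcal L(V)\|_{\rm TV}.$$
By Jensen's inequality, this quantity increases with $\mathcal G$.

**Definition 2** If $X$ takes values in a finite set $A$, the coefficient of a block of length $a$ after a gap of length $b$ is
$$\beta(a,b)=\tau\big(X_{(b,\,b+a]}\mid X_{\le0}\big).$$

The β-mixing condition is that $\sup_a\beta(a,b)\to0$ as $b\to\infty$. The α-mixing coefficients give only
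$$\beta(a,b)\le|A|^a\alpha(b).\tag{1}$$
To see this, let $E'$ be the event that the block equals a given word, and let $E=\{\Pr[E'\mid X_{\le0}]>\Pr[E']\}$. Then $\frac12\mathrm E|\Pr[E'\mid X_{\le0}]-\Pr[E']|=\Pr[E\cap E']-\Pr[E]\Pr[E']\le\alpha(b)$. Summing over words gives (1).

We use the following form of the coupling lemma of Berbee (1979).

**Lemma 3** Let $Z$ be a random element, let $V_1,\dots,V_N$ be finite-valued, and put $\tau_i=\tau(V_i\mid Z,V_{<i})$. On an extension of the probability space there are variables $\tilde V_i$ such that $\mathcal L(\tilde V_i)=\mathcal L(V_i)$, $\Pr[\tilde V_i\ne V_i]=\tau_i$, and $Z,\tilde V_1,\dots,\tilde V_N$ are independent.

**Proof** Generate $\tilde V_i$ from $(Z,V_{\le i})$ and a fresh uniform variable $U_i$. Do this so that, given $(Z,V_{<i})$, the pair $(V_i,\tilde V_i)$ is a maximal coupling of $\mathcal L(V_i\mid Z,V_{<i})$ and $\mathcal L(V_i)$. Then $\tilde V_i$ is independent of $(Z,V_{<i},U_{<i})$, which determines $\tilde V_{<i}$. ∎

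### 2.2 Bernoulli Sequences and Stable Functions

**Definition 4** The sequence $X$ is *Bernoulli* if it has the law of $\big(F((\xi_{t+s})_{s\in\mathbb Z})\big)_{t\in\mathbb Z}$ for some i.i.d. sequence $\xi$ and some measurable function $F$.

For $x,x'\in A^n$, let $d_n(x,x')$ be the fraction of coordinates in which they differ. For two laws on $A^n$, let $\bar d_n$ be the minimum of $\mathrm E[d_n]$ over their couplings. We use two classical facts.

**Theorem 5 (Ornstein, 1974; see also Shields, 1996)**

(a) A finite-valued stationary sequence is Bernoulli if it is very weak Bernoulli, that is, if $\mathrm E\,\bar d_n\big(\mathcal L(X_1^n\mid X_{\le0}),\mathcal L(X_1^n)\big)\to0$.

(b) Let $\mathcal P_1,\mathcal P_2,\dots$ be successively finer finite partitions that generate the σ-algebra of the state space. If each quantized sequence $(\mathcal P_j(X_t))_{t\in\mathbb Z}$ is Bernoulli, then so is $X$.

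**Definition 6** A function $f:A^n\to\mathbb R$ is *stable* if changing one coordinate changes its value by at most $1/n$. A random word $\tilde X\in A^n$ *has independent blocks of size at most $a$* if $[1,n]$ has a deterministic partition into sets $B$ of size at most $a$ such that the variables $\tilde X_B$ are independent.

A constant coordinate counts as a block of size one. The next lemma is the stability argument, stated for a family of functions.

**Lemma 7** Suppose that $\tilde X$ has independent blocks of size at most $a$ and that $\mathrm E\,d_n(X_1^n,\tilde X)\le\epsilon$. Then every finite family $\mathcal F$ of stable functions satisfies
$$\mathrm E\max_{f\in\mathcal F}\big(\mathrm Ef(X_1^n)-f(X_1^n)\big)\le2\epsilon+\sqrt{\frac{a\log|\mathcal F|}{2n}}.\tag{2}$$

**Proof** Stability gives $|f(X_1^n)-f(\tilde X)|\le d_n(X_1^n,\tilde X)$ for every $f$. Replacing $X_1^n$ by $\tilde X$ therefore costs at most $2\epsilon$.

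Changing a block $B$ changes $f$ by at most $|B|/n$, and $\sum_B(|B|/n)^2\le a/n$. The inequality of McDiarmid (1989), in its exponential moment form, gives
$$\mathrm E\,e^{\lambda(\mathrm Ef(\tilde X)-f(\tilde X))}\le e^{\lambda^2a/(8n)}.$$
The expected maximum for $\tilde X$ is thus at most $\lambda^{-1}\log|\mathcal F|+\lambda a/(8n)$ for every $\lambda>0$. Optimizing over $\lambda$ proves the claim. ∎

## 3 Exponential α-Mixing and Applications

This section proves that exponential α-mixing implies the Bernoulli property. Until Theorem 12, $X$ takes values in a finite set $A$.

We first describe the difficulty. By (1), exponential mixing makes a block of length $a$ almost independent of the past after a gap of length $\kappa a$, where the constant $\kappa$ may be large. One round of blocking therefore keeps only a fraction $1/(\kappa+1)$ of the sample.

We run a second round inside the gaps, with much smaller blocks. A new block must then be almost independent of the old blocks on both sides of it, which the mixing condition does not provide. However, the old blocks are long, so their entropy per symbol is close to the entropy rate. They can consequently carry little information about the gaps beyond what the past already carries. This allows the rounds to be repeated.

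### 3.1 Information Bound

Let $h=H(X_0\mid X_{<0})$ be the entropy rate, in nats, and put $\eta(a)=H(X_1^a)/a-h$. It is standard that $\eta(a)$ decreases to zero. For $S\subseteq[1,n]$, define
$$\iota_t(S)=I(X_t;X_S\mid X_{<t}),$$
where $X_{<t}$ is the entire infinite past.

**Lemma 8** If $S\subseteq[1,n]$ is a union of disjoint intervals of length at least $a$, then
$$\sum_{t\in[1,n]\setminus S}\iota_t(S)\le\eta(a)\,n.$$

**Proof** By the chain rule and the subadditivity of entropy,
$$\sum_{t=1}^n\iota_t(S)=I(X_1^n;X_S\mid X_{\le0})\le H(X_S)\le(h+\eta(a))|S|.$$
For $t\in S$ we have $\iota_t(S)=H(X_t\mid X_{<t})=h$. Subtracting these terms gives the result. ∎

**Lemma 9** Let $C=(t,t+b+a]$, and let $B$ consist of the last $a$ points of $C$. For every σ-algebra $\mathcal G\subseteq\sigma(X_{\le t},X_S)$,
$$\tau(X_B\mid\mathcal G)\le\beta(a,b)+\Big(\sum_{s\in C}\iota_s(S)\Big)^{1/2}.$$

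**Proof** We may take $\mathcal G=\sigma(X_{\le t},X_S)$. By stationarity, the expected total variation distance between $\mathcal L(X_B\mid X_{\le t})$ and $\mathcal L(X_B)$ is $\beta(a,b)$. By the inequalities of Pinsker and Jensen, the expected distance between $\mathcal L(X_B\mid\mathcal G)$ and $\mathcal L(X_B\mid X_{\le t})$ is at most the square root of
$$I(X_B;X_S\mid X_{\le t})\le I(X_C;X_S\mid X_{\le t})=\sum_{s\in C}\iota_s(S).$$
The triangle inequality completes the proof. ∎

### 3.2 Independent Blocks of Unequal Size

**Lemma 10** Suppose that $\liminf_{a\to\infty}\beta(a,\kappa a)=0$ for some integer $\kappa\ge1$, and let $\epsilon\in(0,1)$. For all large $n$ there is a random word $\tilde X\in A^n$, independent of $X_{\le0}$, such that $\mathrm E\,d_n(X_1^n,\tilde X)\le\epsilon$. It has independent blocks of size bounded independently of $n$.

**Proof** Choose $R$ with $(\kappa/(\kappa+1))^R\le\epsilon/2$, and put $\delta=\epsilon/(6R)$. Choose integers $a_R,a_{R-1},\dots,a_1$, in that order, such that $\beta(a_j,\kappa a_j)\le\delta$ for all $j$ and
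$$a_j\le\delta a_{j-1}/2,\qquad a_j\,\eta(a_{j-1})\le\delta^2\qquad(2\le j\le R).\tag{3}$$
Let $n\ge2a_1/\delta$.

We select blocks in $R$ rounds, starting from $S_0=\emptyset$. In round $j$, cut from each maximal interval of $[1,n]\setminus S_{j-1}$ as many consecutive *cells* of length $(\kappa+1)a_j$ as fit. The last $a_j$ points of each cell form a block. Let $S_j$ be the union of $S_{j-1}$ and these blocks.

We first bound the uncovered fraction $u_j=1-|S_j|/n$. The number $M_j$ of maximal intervals in round $j$ satisfies $M_1=1$ and $M_j\le1+n/a_{j-1}$ for $j\ge2$. Hence $a_jM_j\le\delta n$. Each maximal interval has fewer than $(\kappa+1)a_j$ points outside its cells, so
$$u_j\le u_{j-1}-\frac{u_{j-1}}{\kappa+1}+\frac{a_jM_j}{n}\le\frac{\kappa}{\kappa+1}u_{j-1}+\delta.$$
It follows that $u_R\le\epsilon/2+R\delta$.

Order the blocks by round, and from left to right within each round. Apply Lemma 3 to the variables $X_B$ in this order, with $Z=X_{\le0}$, and write $\tau_B$ for the error probabilities.

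Consider a block $B$ of round $j$ whose cell $C_B$ begins at $t+1$. The variable $Z$ and all earlier blocks are determined by $(X_{\le t},X_{S_{j-1}})$. Lemma 9 gives
$$\tau_B\le\delta+\sqrt{I_B},\qquad I_B=\sum_{s\in C_B}\iota_s(S_{j-1}).$$
In round 1 we have $I_B=0$. In round $j\ge2$, the cells are disjoint and avoid $S_{j-1}$, so Lemma 8 gives $\sum_BI_B\le\eta(a_{j-1})n$. There are at most $n/a_j$ blocks in the round. By the Cauchy–Schwarz inequality and (3),
$$\sum_{B\text{ in round }j}a_j\tau_B\le\delta n+a_j\sqrt{\frac n{a_j}\,\eta(a_{j-1})\,n}\le2\delta n.$$

Let $\tilde X$ consist of the independent blocks on $S_R$ and a fixed symbol elsewhere. Then
$$\mathrm E\,d_n(X_1^n,\tilde X)\le u_R+2R\delta\le\epsilon/2+3R\delta=\epsilon.\qquad∎$$

### 3.3 The Bernoulli Property

**Theorem 11 (Proportional Gaps)** A finite-valued stationary sequence is Bernoulli if $\liminf_{a\to\infty}\beta(a,\kappa a)=0$ for some integer $\kappa\ge1$.

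**Proof** Take $\tilde X$ from Lemma 10. Since it is independent of $X_{\le0}$, conditioning the coupling on $X_{\le0}$ gives
$$\mathrm E\,\bar d_n\big(\mathcal L(X_1^n\mid X_{\le0}),\mathcal L(\tilde X)\big)\le\epsilon.$$
We also have $\bar d_n(\mathcal L(X_1^n),\mathcal L(\tilde X))\le\epsilon$. The quantity in Theorem 5(a) is therefore at most $2\epsilon$ for all large $n$. ∎

This contains the theorem of Friedman and Ornstein, whose hypothesis requires one gap length to work for blocks of every length.

**Theorem 12 (Exponentially α-Mixing Sequences)** A stationary sequence with values in a standard Borel space is Bernoulli if $\liminf_{m\to\infty}\alpha(m)^{1/m}<1$.

**Proof** Quantization does not increase $\alpha$. By Theorem 5(b), we may therefore assume that the state space $A$ is finite. There is $c>0$ such that $\alpha(m)\le e^{-cm}$ for infinitely many $m$. Fix a positive integer $\kappa\ge2c^{-1}\log|A|$. For each such $m$, put $a=\lceil m/\kappa\rceil$. By (1),
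$$\beta(a,\kappa a)\le|A|^{1+m/\kappa}e^{-cm}\le|A|\,e^{-cm/2}.$$
Theorem 11 now applies. ∎

### 3.4 Application to Stability Bounds

The following bound holds for all finite-valued Bernoulli sequences, including those supplied by Theorem 12.

**Corollary 13** Let $X$ be a finite-valued Bernoulli sequence and let $\epsilon>0$. There is an integer $a$ such that (2) holds for every $n$ and every finite family of stable functions on $A^n$.

**Proof** Represent $X$ as in Definition 4. By martingale convergence, there are an integer $b$ and a function $F'$ such that $X'_t=F'(\xi_{t-b},\dots,\xi_{t+b})$ satisfies $\Pr[X'_t\ne X_t]\le\epsilon/2$.

Take a positive integer $a\ge4b/\epsilon$. Cut $[1,n]$ into intervals of lengths $a,2b,a,2b,\dots$, the last of which may be incomplete. Let $\tilde X$ equal $X'$ on the intervals of the first kind and a fixed symbol on the others. The retained blocks depend on disjoint sets of the $\xi_s$, so they are independent. Moreover, $\mathrm E\,d_n(X_1^n,\tilde X)\le\epsilon/2+2b/a\le\epsilon$. Apply Lemma 7. ∎

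### 3.5 Discussion

In learning terms, Corollary 13 says that a Bernoulli sample cannot be overfitted by choosing among $e^{\gamma n}$ stable functions when $\gamma$ is small. To show that a sequence is not Bernoulli, it therefore suffices to find such overfitting for arbitrarily small $\gamma$. The next section does this at every mixing rate not covered by Theorem 12.

## 4 ρ-Mixing Sequences That Are Not Bernoulli

Fix a nonincreasing function $r:\{1,2,\dots\}\to(0,1]$ with $r(m)^{1/m}\to1$.

We will construct a cascade of increasingly sparse sequences $X=Y^0,Y^1,Y^2,\dots$. The sequence $Y^k$ lists the labels seen by a random walk on a graph, and $Y^{k+1}$ is written into the steps of that walk. Expansion makes the walk forget its position quickly, which gives ρ-mixing. Large girth prevents two walks with different inputs from meeting again soon. Thus two outputs can agree often only if their inputs agree often. As a result, a level of arbitrarily small entropy affects most coordinates of $X$.

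### 4.1 Expanders and Labelings

We use the following theorem of Lubotzky, Phillips and Sarnak (1988), in the case of degree 30. For every prime $p\equiv1\pmod{116}$, the group $\mathrm{PSL}_2(\mathbb F_p)$ has a symmetric generating set $\Gamma$ of 30 elements whose Cayley graph has girth at least $2\log_{29}p$. Its adjacency operator has norm at most $2\sqrt{29}$ on functions of mean zero. There are infinitely many such primes by Dirichlet's theorem.

**Lemma 14** For arbitrarily large integers $g$, there are a group $G$ with $|G|\le29^{7g}$ and a set $\Sigma\subset G$ of 29 *letters* with the following properties.

(a) Distinct words over $\Sigma$ of length at most $g$ have distinct products.

(b) The operator $P\psi(x)=\frac1{29}\sum_{s\in\Sigma}\psi(xs)$ has $L^2$ norm at most $1/2$ on functions of mean zero.

**Proof** Take $G=\mathrm{PSL}_2(\mathbb F_p)$, and let $g$ be the largest integer with $4g<2\log_{29}p$. Then $|G|\le p^3\le29^{6g+6}\le29^{7g}$ once $g\ge6$. Fix $s_0\in\Gamma$ and put
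$$\Sigma=\{s_0s:\ s\in\Gamma,\ s\ne s_0^{-1}\}.$$
Distinct words of length at most $g$ describe distinct non-backtracking paths of length at most $2g$ from the identity. A common endpoint would produce a cycle of length at most $4g$, which proves (a).

If $M$ is the adjacency operator, then $29P\psi(x)=(M\psi)(xs_0)-\psi(x)$. The norm in (b) is therefore at most $(2\sqrt{29}+1)/29<1/2$. ∎

A *track* is a sequence $(xw_{[i_1]},\dots,xw_{[i_v]})$, where $x\in G$, $w\in\Sigma^g$, $0\le i_1<\dots<i_v\le g$, and $w_{[i]}$ is the product of the first $i$ letters of $w$. The entries of a track are distinct by Lemma 14(a). Every subsequence of a track is a track.

**Lemma 15** For every integer $q\ge1$ there is a labeling $\phi:G\to\{1,\dots,2^q\}$ such that any two tracks $(x_i)$ and $(x'_i)$ of the same length satisfy
$$\#\{i:\ x_i\ne x'_i,\ \phi(x_i)=\phi(x'_i)\}\le180g/q.$$

**Proof** Choose the labels independently and uniformly, and put $v=\lfloor180g/q\rfloor+1$. If the conclusion fails, there are two tracks of length exactly $v$ with $x_i\ne x'_i$ and $\phi(x_i)=\phi(x'_i)$ for all $i$.

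Fix two tracks of length $v$ that differ in every position. The multigraph with edges $\{x_i,x'_i\}$ has no loops and has maximum degree at most two. A component with $e\ge1$ edges thus has at least $\max(e,2)$ vertices, so $\phi$ is constant on it with probability at most $2^{-qe/2}$. All $v$ equalities therefore hold with probability at most $2^{-qv/2}<2^{-90g}$.

There are at most $29^{7g}\cdot29^g\cdot2^{g+1}\le2^{45g}$ tracks. A union bound over pairs of tracks finishes the proof. ∎

### 4.2 Construction

**Parameters.** Put $\epsilon_k=2^{-k}/200$ for $k\ge0$, so that $\sum_k\epsilon_k=1/100$. Let $n_0=1$, and choose an integer $c_0\ge4$ such that $2^{-c_0m}\le r(m)$ for all $m\ge1$. Define
$$c_{k+1}=c_k\epsilon_{k+1}/1080.$$
Next choose integers $n_0<n_1<n_2<\cdots$ such that each $\ell_k=c_kn_k$ is an integer and
$$\ell_k\ge\log_2n_k+4,\qquad 2^{-c_km}\le r(m)\quad\text{for all }m\ge n_k.\tag{4}$$
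These choices are possible because each $c_k$ is rational and $r(m)^{1/m}\to1$. Put $q_k=1080\,\ell_k/\epsilon_k$. This is an integer, and $q_{k+1}/n_{k+1}=c_k$.

**The clock.** Let $(N_t)_{t\in\mathbb Z}$ be i.i.d. nonnegative integers with $\Pr[N_t\ge k]=1/n_k$. Put $\Pi_k=\{t:N_t\ge k\}$, so that $\mathbb Z=\Pi_0\supseteq\Pi_1\supseteq\cdots$. We call this family the *clock*.

When the level $k$ is understood and $t\in\Pi_k$, let $t^-$ be the preceding point of $\Pi_k$ and let $\Delta_t=t-t^-$. Define
$$\Lambda^k_t=\log_2\Delta_t+4+q_{k+1}\mathbf 1_{\{t\in\Pi_{k+1}\}}+\ell_k\lceil\Delta_t/n_k\rceil$$
for $t\in\Pi_k$, and $\Lambda^k_t=0$ otherwise. This will bound the number of steps taken by the walk at time $t$. Given $t\in\Pi_k$, the mean of $\Delta_t$ is $n_k$. Hence
$$\mathrm E\Lambda^k_t\le\frac{\log_2n_k+4+2\ell_k}{n_k}+\frac{q_{k+1}}{n_{k+1}}\le4c_k.$$

Call an interval $J$ *$k$-regular* if
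$$\sum_{t\in J}\Lambda^k_t\le5c_k|J|\tag{5}$$
and every subinterval $I\subseteq J$ satisfies
$$n_k|\Pi_k\cap I|\le n_{k+1}|\Pi_{k+1}\cap I|+\epsilon_k|J|.\tag{6}$$
Regularity depends only on the clock, and its probability tends to one as $|J|\to\infty$. For (5), this follows from the ergodic theorem. For (6), apply Kolmogorov's maximal inequality to the centered i.i.d. variables $n_k\mathbf 1_{\{t\in\Pi_k\}}-n_{k+1}\mathbf 1_{\{t\in\Pi_{k+1}\}}$.

**The groups.** The groups are chosen after all the preceding parameters. Take $(g_k,G_k,\Sigma_k)$ from Lemma 14, with $g_k$ so large that $T_k=\lfloor g_k/(5c_k)\rfloor$ satisfies
$$n_k\le\epsilon_kT_k,\qquad\Pr\big[[1,T_k]\text{ is not }k\text{-regular}\big]\le\epsilon_k/n_k.\tag{7}$$
In particular, $5c_kT_k\le g_k\le6c_kT_k$. Let $\phi_k:G_k\to\{1,\dots,2^{q_k}\}$ be given by Lemma 15.

Use three letters of $\Sigma_k$ as the two binary digits and a stop sign. For an integer $j\ge0$, let $\langle j\rangle$ be its binary expansion followed by the stop sign. Its length is 2 if $j=0$, and at most $\log_2j+2$ otherwise.

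**Definition 16** A *configuration* consists of sets $\mathbb Z=\Pi_0\supseteq\Pi_1\supseteq\cdots$, each unbounded in both directions, together with states $W^k_t\in G_k$ for $t\in\Pi_k$, subject to the following rule. Put $Y^k_t=\phi_k(W^k_t)$ for $t\in\Pi_k$, and $Y^k_t=0$ otherwise. Then, for every $k$ and every $t\in\Pi_k$,
$$W^k_t=W^k_{t^-}\,w^k_t,\qquad w^k_t=\langle\Delta_t\rangle\,\langle Y^{k+1}_t\rangle\,\zeta^k_t,\tag{8}$$
for some word $\zeta^k_t$ of length $\ell_k\lceil\Delta_t/n_k\rceil$. Words act through their products. The *output* of the configuration is $X=Y^0$.

The output takes values in the finite set $A=\{1,\dots,2^{q_0}\}$. Each word $w^k_t$ is nonempty and has length at most $\Lambda^k_t$. A concatenation of such words can be parsed uniquely from the left: read $\Delta_t$, read $Y^{k+1}_t$, skip $\ell_k\lceil\Delta_t/n_k\rceil$ letters, and repeat.

### 4.3 Bound on the Mixing Coefficients

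**Lemma 17** There is a stationary random configuration whose clock has the law specified above and whose output satisfies $\rho(m)\le r(m)$ for all $m\ge1$.

**Proof** We first build a cascade of finite depth $K$. Draw the clock. For $k\ge K$, let $W^k_t$ be the identity for every $t\in\Pi_k$. Then treat the levels $k=K-1,\dots,0$ in turn.

Given the clock and the higher levels, let $(W^k_t)_{t\in\Pi_k}$ be the two-sided Markov chain with uniform marginals and with transitions (8), where the letters of $\zeta^k_t$ are independent and uniform. This chain exists because every transition preserves the uniform law on $G_k$. The construction commutes with shifts, so the resulting law $\mathbb P_K$ is stationary.

Under $\mathbb P_K$, let $\rho_k$ denote the ρ-mixing coefficient of $(N_t,Y^k_t)_{t\in\mathbb Z}$. This sequence is i.i.d. for $k=K$, so $\rho_K=0$. We claim that, for $k<K$,
$$\rho_k(m)\le\max\{\rho_{k+1}(m),\lambda\},\qquad\lambda=2^{-c_k\max(m,n_k)}.\tag{9}$$

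Let $U$ and $V$ be centered square-integrable functions of $(N_t,Y^k_t)_{t\le0}$ and $(N_t,Y^k_t)_{t\ge m}$, respectively. Put $\mathcal G=\sigma(N,Y^{k+1})$, $\bar U=\mathrm E[U\mid\mathcal G]$ and $\bar V=\mathrm E[V\mid\mathcal G]$.

Since the marginals of the chain are uniform, its conditional law on a half-line depends only on the transitions between points of that half-line. Thus $\bar U$ is a function of $(N_t,Y^{k+1}_t)_{t\le0}$, and $\bar V$ is a function of $(N_t,Y^{k+1}_t)_{t\ge m}$. Consequently,
$$|\mathrm E[\bar U\bar V]|\le\rho_{k+1}(m)\|\bar U\|_2\|\bar V\|_2.$$

Now condition on $\mathcal G$. Let $s$ be the last point of $\Pi_k$ with $s\le0$, and let $u$ be the first with $u\ge m$. The transition operator from $W^k_s$ to $W^k_u$ is a product of translations and copies of the operator $P$ of Lemma 14. The number of copies is
$$\sum_{t\in\Pi_k\cap(s,u]}\ell_k\lceil\Delta_t/n_k\rceil\ge c_k\max(m,n_k).$$
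Its norm on functions of mean zero is therefore at most $\lambda$. By the Markov property,
$$|\mathrm{Cov}(U,V\mid\mathcal G)|\le\lambda\sqrt{\mathrm{Var}(U\mid\mathcal G)\,\mathrm{Var}(V\mid\mathcal G)}.$$
Combining the two estimates and using the Cauchy–Schwarz inequality, we obtain
$$|\mathrm E[UV]|\le\rho_{k+1}(m)\|\bar U\|_2\|\bar V\|_2+\lambda\|U-\bar U\|_2\|V-\bar V\|_2\le\max\{\rho_{k+1}(m),\lambda\}\,\|U\|_2\|V\|_2.$$
This proves (9). By (4) and the monotonicity of $r$, we have $\lambda\le r(\max(m,n_k))\le r(m)$. Hence $\rho_0(m)\le r(m)$ for every depth $K$.

Finally, put $W^k_t=*$ for $t\notin\Pi_k$. Each $\mathbb P_K$ is then a law on the compact space $\prod_{k,t}(G_k\cup\{*\})$. Let $\mathbb P$ be a subsequential weak limit as $K\to\infty$. It is stationary, and its clock has the prescribed law.

For fixed $k$ and $s<t$, consider the event that $s$ and $t$ are consecutive points of $\Pi_k$ and that no word $\zeta^k_t$ satisfies (8). It depends on finitely many coordinates and is null under $\mathbb P_K$ for $K>k$. Thus $\mathbb P$ is concentrated on configurations.

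The inequality $|\mathrm{Cov}(U,V)|\le r(m)\sqrt{\mathrm{Var}\,U\,\mathrm{Var}\,V}$ passes to the limit when $U$ and $V$ depend on finitely many coordinates of $X_{\le0}$ and $X_{\ge m}$, respectively. Such functions are dense in the corresponding $L^2$ spaces, which completes the proof. ∎

### 4.4 Bound on the Agreement of Two Outputs

The next two lemmas are deterministic. Consider any two configurations, and mark the second by primes. Let
$$E_k=\{t:\ Y^k_t=Y'^k_t\ne0\}\subseteq\Pi_k\cap\Pi'_k.$$

**Lemma 18** If an interval $J$ of length $T_k$ is $k$-regular in both configurations, then
$$n_k|E_k\cap J|\le n_{k+1}|E_{k+1}\cap J|+3\epsilon_kT_k.$$

**Proof** By (5), in each configuration the words $w^k_t$ with $t\in J$ have total length at most $g_k$. The states at the times in $\Pi_k\cap\Pi'_k\cap J$ therefore form two tracks. By Lemma 15, the number of $t\in E_k\cap J$ with $W^k_t\ne W'^k_t$ is at most
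$$\frac{180g_k}{q_k}\le\frac{180\cdot6c_kT_k\,\epsilon_k}{1080\,c_kn_k}=\frac{\epsilon_kT_k}{n_k}.$$

It remains to count the times in $\Pi_k\cap\Pi'_k\cap J$ at which the states coincide. If there are none, we are done. Otherwise, let $s$ and $u$ be the first and last such times.

The two concatenations of words over $(s,u]$ have the same product, and each has length at most $g_k$. By Lemma 14(a), they are the same word. Parsing it shows that the configurations have the same level-$k$ points in $(s,u]$, and the same values of $Y^{k+1}$ at those points. Hence $\Pi_{k+1}\cap(s,u]\subseteq E_{k+1}$.

The states coincide at most $1+|\Pi_k\cap(s,u]|$ times. By (6) and (7),
$$n_k\big(1+|\Pi_k\cap(s,u]|\big)\le n_{k+1}|E_{k+1}\cap J|+2\epsilon_kT_k.$$
Adding the two counts proves the lemma. ∎

Fix $K\ge1$ and a common multiple $n$ of $T_0,\dots,T_{K-1}$. For each $k<K$, partition $[1,n]$ into intervals of length $T_k$, and let $b_k$ be the number of them that are not $k$-regular. Define the *defect* of a configuration by
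$$D=\frac1n\sum_{k<K}n_kT_kb_k.$$
For the random clock, (7) gives $\mathrm E[D]\le\sum_k\epsilon_k=1/100$.

**Lemma 19** Any two configurations satisfy
$$d_n(X_1^n,X'^n_1)\ge\frac{97}{100}-D-D'-\frac{n_K}{n}\,\big|\Pi_K\cap\Pi'_K\cap[1,n]\big|.$$

**Proof** On an interval $J$ that fails to be $k$-regular in at least one configuration, use the bound $n_k|E_k\cap J|\le n_kT_k$. On the others, use Lemma 18. Summing over the intervals gives
$$n_k|E_k\cap[1,n]|\le n_{k+1}|E_{k+1}\cap[1,n]|+3\epsilon_kn+n_kT_k(b_k+b'_k).$$
Now sum over $k<K$. The result follows because $n_0=1$, $E_0=\{t:X_t=X'_t\}$ and $E_K\subseteq\Pi_K\cap\Pi'_K$. ∎

### 4.5 Failure of the Stability Bound

**Theorem 20 (Subexponentially ρ-Mixing Sequences)** Let $r:\{1,2,\dots\}\to(0,1]$ be nonincreasing, with $r(m)^{1/m}\to1$. There is a finite-valued stationary sequence that satisfies $\rho(m)\le r(m)$ for all $m\ge1$ and is not Bernoulli.

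**Proof** Let $X$ be the output from Lemma 17. Take $K$ with $n_K\ge1000$, and take $n$ as in Section 4.4. Let $\mathcal Z$ be the collection of sets $z\subseteq[1,n]$ with $|z|\le10n/n_K$. Writing $h_2$ for the binary entropy function, we have
$$\log|\mathcal Z|\le n\,h_2(10/n_K).$$

For $z\in\mathcal Z$, let $C_z\subseteq A^n$ be the set of outputs on $[1,n]$ of all configurations with $\Pi_K\cap[1,n]=z$ and defect at most $1/10$. Define
$$f_z(x)=\min_{x'\in C_z}d_n(x,x'),$$
with $f_z\equiv1$ if $C_z$ is empty. Each $f_z$ is stable and takes values in $[0,1]$.

For fixed $z$, Lemma 19 gives
$$f_z(X_1^n)\ge0.87-D-\frac{n_K}{n}|\Pi_K\cap z|.$$
Since $\mathrm E|\Pi_K\cap z|=|z|/n_K$, it follows that
$$\mathrm Ef_z(X_1^n)\ge0.87-0.01-|z|/n\ge0.85.$$

On the other hand, Markov's inequality shows that each of the events $\{D>1/10\}$ and $\{\Pi_K\cap[1,n]\notin\mathcal Z\}$ has probability at most $1/10$. Outside these events, $f_z(X_1^n)=0$ for $z=\Pi_K\cap[1,n]$. Thus $\mathrm E\min_zf_z(X_1^n)\le0.2$, and
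$$\mathrm E\max_{z\in\mathcal Z}\big(\mathrm Ef_z(X_1^n)-f_z(X_1^n)\big)\ge0.65.$$

Suppose that $X$ is Bernoulli. Corollary 13 with $\epsilon=0.1$ provides an integer $a$, independent of $K$ and $n$, such that
$$0.65\le0.2+\sqrt{a\,h_2(10/n_K)/2}.$$
Letting $K\to\infty$ gives a contradiction. ∎

The choice $r(m)=e^{-\sqrt m}$ answers Ornstein's question in the negative. Together, the two main theorems determine all sufficient rates.

**Corollary 21** For a nonincreasing function $r:\{1,2,\dots\}\to(0,1]$, the following are equivalent.

(a) Every stationary sequence with $\alpha(m)\le r(m)$ for all $m$ is Bernoulli.

(b) Every finite-valued stationary sequence with $\rho(m)\le r(m)$ for all $m$ is Bernoulli.

(c) $\liminf_{m\to\infty}r(m)^{1/m}<1$.

**Proof** Theorem 12 shows that (c) implies (a). Since $\alpha\le\rho$, (a) implies (b). If (c) fails, then $r(m)^{1/m}\to1$, and Theorem 20 shows that (b) fails. ∎

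## 5 Conclusion

We determined the rates of α-mixing and ρ-mixing that force a stationary sequence to be a function of i.i.d. noise. Exponential decay along a subsequence is sufficient, and no weaker bound on the rate is. For finite alphabets, the same threshold governs the uniform stability bound of Corollary 13. This contrasts with β-mixing, for which no rate is needed.

The corresponding question for ρ\*-mixing, where the two separated index sets may be interlaced, is not settled here. Lemma 17 uses a single cut between past and future, and in our walks the states on the two sides of a short gap determine the states inside it.

## References

T. Austin. Measure concentration and the weak Pinsker property. *Publ. Math. IHÉS*, 128, 2018.

H. C. P. Berbee. *Random Walks with Stationary Increments and Renewal Theory*. Mathematical Centre Tracts 112, 1979.

S. N. Bernstein. Sur l'extension du théorème limite du calcul des probabilités aux sommes de quantités dépendantes. *Math. Ann.*, 97, 1927.

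R. C. Bradley. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surveys*, 2, 2005.

J.-R. Chazottes, S. Gallo, and D. Takahashi. Finitary coding and Gaussian concentration for random fields. arXiv:2602.14618, 2026.

D. Dolgopyat, A. Kanigowski, and F. Rodriguez Hertz. Exponential mixing implies Bernoulli. *Ann. of Math.*, 199, 2024.

N. A. Friedman and D. S. Ornstein. On isomorphism of weak Bernoulli transformations. *Adv. Math.*, 5, 1970.

S. Kalikow. $T,T^{-1}$ transformation is not loosely Bernoulli. *Ann. of Math.*, 115, 1982.

A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988.

K. Marton and P. C. Shields. The positive-divergence and blowing-up properties. *Israel J. Math.*, 86, 1994.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.

M. Mohri and A. Rostamizadeh. Stability bounds for stationary φ-mixing and β-mixing processes. *J. Mach. Learn. Res.*, 11, 2010. arXiv:0811.1629.

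D. S. Ornstein. *Ergodic Theory, Randomness, and Dynamical Systems*. Yale University Press, 1974.

D. S. Ornstein and P. C. Shields. An uncountable family of K-automorphisms. *Adv. Math.*, 10, 1973.

P. C. Shields. *The Ergodic Theory of Discrete Sample Paths*. American Mathematical Society, 1996.

A. J. Viterbi. Error bounds for convolutional codes and an asymptotically optimum decoding algorithm. *IEEE Trans. Inform. Theory*, 13, 1967.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.*, 22, 1994.
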